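\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\TopK}{\mathrm{TopK}}
\newcommand{\RandK}{\mathrm{RandK}}

\begin{document}

\title{A Short Convergence Proof for Layer-wise Adaptive Gradient Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient sparsification with error compensation lowers the communication cost of distributed stochastic gradient descent (SGD). Shi, Tang, Wang, Zhao and Chu gave a convergence bound for its layer-wise version, LAGS-SGD, on smooth non-convex objectives. Their proof, like the shorter ones known for related algorithms, first bounds the second moment of the residual held by the workers and then inserts that bound into a descent inequality. In this paper, we show that the second-moment bound is unnecessary. The triangle inequality controls the residual by a sum over past gradients, and one weighted Young inequality, applied term by term, produces exactly the sum that the step size hypothesis bounds. The resulting proof takes three displayed formulas after a three-line lemma. It covers every compression ratio and every admissible schedule, with all constants at most half of the original ones. We also correct an off-by-one index in the original statement and show that a correction is needed.
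\end{abstract}

\section{INTRODUCTION}
In data-parallel training, exchanging gradients can take longer than computing them. Top-$k$ sparsification \cite{aji} lets each worker send only its largest coordinates, and error compensation \cite{seide} keeps the others in a residual for later iterations. The LAGS-SGD algorithm of Shi et al.\ \cite{shi} makes this selection within each layer, so that one layer can be sent while another is still being computed.

The main theorem of \cite{shi} bounds a weighted average of the expected squared gradient norms along the run. Its proof follows the usual plan for error compensation \cite{alistarh,karimireddy,zou}. The first stage solves a recursion for the squared norm of the residual. The second stage separates that squared norm from the gradient in a descent inequality. Each stage needs its own use of Young's inequality.

However, the residual enters the descent inequality only through its first power, multiplied by a gradient norm. We estimate this product directly and never square the residual. This gives the following results.
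\begin{itemize}
\item We prove Theorem 1 of \cite{shi} under its own hypotheses, with smaller constants and without a second-moment lemma. The only outside result we use is the quadratic upper bound for smooth functions.
\item We recover the $O(1/\sqrt{T})$ rate of \cite{shi}, and obtain from the same inequalities a bound that needs no step size hypothesis.
\item We settle a point of indexing. The printed theorem combines sums that start at $t=1$ with the objective value at $t=0$, and in that form it can fail. We prove both consistently indexed versions in full, and the printed one unless the first step dominates all the others.
\end{itemize}

Section \ref{sec:related} reviews earlier proofs, and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:algo} contains the algorithm and the proof. Section \ref{sec:discussion} compares the proofs and treats the index, and Section \ref{sec:conclusion} concludes.

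\section{RELATED WORK}\label{sec:related}
For convex objectives, sparsified SGD with error compensation was analyzed by Stich et al.\ \cite{stich} and Alistarh et al.\ \cite{alistarh}. Both follow an auxiliary sequence that receives the uncompressed gradients, as in the perturbed iterate analysis of Mania et al.\ \cite{mania}, and so do we. Our Lemma \ref{lem:residual} is the layer-wise, variable-step form of \cite[Lemma 1]{alistarh}, which appears there in the convex analysis. The summation over layers in its proof is the argument of \cite[Lemma 1]{shi}.

For non-convex objectives, Alistarh et al.\ pass to a squared bound \cite[Lemma 3]{alistarh} and introduce the type of step size condition used in \cite{shi}. The simplest earlier proofs that we know are those of Karimireddy et al.\ \cite[Theorem II]{karimireddy}, for one worker and a constant step size, and of Zou et al.\ \cite[Theorem 3.1]{zou}, for variable step sizes. The latter is the closest to this work. Although it uses a different aggregation assumption, its argument transfers to LAGS-SGD and gives the same constants as ours. Both proofs rest on a second-moment lemma for the residual (\cite[Lemma 3]{karimireddy} and \cite[Lemmas 3.3 and 3.4]{zou}). Recently, Duric et al.\ \cite{duric} treated general layer-wise compressors under a bound on the ratio of consecutive step sizes, with a rate that is quadratic in the compression ratio.

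We therefore do not claim the improved constants or rate as new. Nor is it new to apply Young's inequality to each past gradient with a weight depending on its age; this is done in analyses of momentum such as \cite{defossez}. Our contribution is the observation that, with geometric weights, this one step replaces both uses of Young's inequality and the lemma between them.

\section{PRELIMINARIES}\label{sec:prelim}
A group of $P$ workers minimizes a function $f:\mathbb{R}^d\to\mathbb{R}$ with a global minimizer $\bx^*$. Each vector $\bx\in\mathbb{R}^d$ is divided into layers $\bx^{(l)}\in\mathbb{R}^{d^{(l)}}$, $l=1,\dots,L$. All norms are Euclidean, so $\|\bx\|^2=\sum_l\|\bx^{(l)}\|^2$.

\textbf{Smoothness}. The gradient of $f$ is $C$-Lipschitz. By \cite[Lemma 1.2.3]{nesterov}, this implies
\begin{equation}\label{equ:smooth}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac{C}{2}\|\by-\bx\|^2\qquad\text{for all }\bx,\by\in\mathbb{R}^d.
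\end{equation}

\textbf{Sparsification}. The operator $\TopK(\cdot,k)$ keeps $k$ coordinates of largest absolute value, with a fixed rule for ties, and sets the others to zero. The operator $\RandK(\cdot,k)$ keeps a uniformly random set of $k$ coordinates instead. Layer $l$ has a budget $k^{(l)}\in\{1,\dots,d^{(l)}\}$, and we put
\[
c_{max}=\max_l\frac{d^{(l)}}{k^{(l)}},\qquad \rho=\sqrt{1-\frac{1}{c_{max}}}.
\]

\section{LAYER-WISE ADAPTIVE GRADIENT SPARSIFICATION}\label{sec:algo}
\subsection{Algorithm}
LAGS-SGD \cite[Algorithm 1]{shi} maintains a shared model $\bv_t$ and a residual $\be_t^p$ at each worker $p$, all zero at $t=0$. Let $\alpha_0,\alpha_1,\dots$ be deterministic positive step sizes. At iteration $t\ge0$, worker $p$ draws a stochastic gradient $G^p(\bv_t)$ and sends a sparse vector $\bu_t^p$, according to
\begin{equation}\label{equ:algo}
\begin{aligned}
\ba_t^p&=\be_t^p+\alpha_tG^p(\bv_t), &\qquad \bu_t^{p,(l)}&=\TopK(\ba_t^{p,(l)},k^{(l)}),\\
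\be_{t+1}^p&=\ba_t^p-\bu_t^p, & \bv_{t+1}&=\bv_t-\frac1P\sum_{p=1}^P\bu_t^p.
\end{aligned}
\end{equation}

\subsection{Convergence Analysis}
\subsubsection{Notations and Assumptions}
Write $G_t=\frac1P\sum_pG^p(\bv_t)$, $\be_t=\frac1P\sum_p\be_t^p$ and $\bg_t=\nabla f(\bv_t)$. Let $\E_t$ denote expectation given the samples drawn before iteration $t$. As in \cite{shi}, the stochastic gradients satisfy
\begin{equation}\label{equ:moments}
\E_t[G_t]=\bg_t,\qquad \E_t[\|G_t\|^2]\le M^2,
\end{equation}
and the local selections are assumed to be no worse in aggregate than a random one.

\begin{assumption}\label{assu:topk}
For all $t$ and $l$, the vectors $\by^p=\ba_t^{p,(l)}$ and their sum $\by=\sum_p\by^p$ satisfy
\[
\Big\|\by-\sum_{p=1}^P\TopK(\by^p,k^{(l)})\Big\|^2\le\E\big[\|\by-\RandK(\by,k^{(l)})\|^2\big],
\]
where the expectation is over $\RandK$ only.
\end{assumption}

This is Assumption 1 of \cite{shi}, required only for the vectors that the algorithm generates. It always holds when $P=1$. The auxiliary sequence is $\bx_t=\bv_t-\be_t$. The sparse vectors cancel in (\ref{equ:algo}), which leaves $\bx_{t+1}=\bx_t-\alpha_tG_t$.

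\subsubsection{Main Results}
Smoothness, (\ref{equ:moments}) and Assumption \ref{assu:topk} are in force throughout.

\begin{lemma}\label{lem:residual}
For every $t\ge0$, we have $\|\be_t\|\le\sum_{i=1}^t\rho^i\alpha_{t-i}\|G_{t-i}\|$.
\end{lemma}
\begin{proof}
$\RandK$ discards each coordinate of layer $l$ with probability $1-k^{(l)}/d^{(l)}\le\rho^2$, so Assumption \ref{assu:topk}, divided by $P^2$, gives $\|\be_{t+1}^{(l)}\|^2\le\rho^2\|\be_t^{(l)}+\alpha_tG_t^{(l)}\|^2$. Summing over $l$ and taking square roots, we get $\|\be_{t+1}\|\le\rho\|\be_t+\alpha_tG_t\|\le\rho\|\be_t\|+\rho\alpha_t\|G_t\|$. Now iterate from $\be_0=\mathbf{0}$.
\end{proof}

In particular $\bx_t$ and $\bv_t$ are square integrable, so all expectations below are finite.

\begin{theorem}\label{theo:main}
Suppose that there are $D,\eta>0$ such that
\begin{equation}\label{equ:lr}
\sum_{i=1}^t\left(\Big(1-\frac{1}{c_{max}}\Big)(1+\eta)\right)^i\frac{\alpha_{t-i}^2}{\alpha_t}\le D\qquad\text{for all }t>0.
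\end{equation}
Then, for all integers $0\le s\le T$,
\begin{equation}\label{equ:main}
\sum_{t=s}^T\alpha_t\E[\|\nabla f(\bv_t)\|^2]\le2\big(\E[f(\bx_s)]-f(\bx^*)\big)+\Big(C+\frac{C^2D}{\eta}\Big)M^2\sum_{t=s}^T\alpha_t^2.
\end{equation}
\end{theorem}
\begin{proof}
The weights $w_i=\eta(1+\eta)^{-i}$, $i\ge1$, sum to $1$. We use $\|\bg_t-\nabla f(\bx_t)\|\le C\|\be_t\|$ and Lemma \ref{lem:residual}, and then Young's inequality $2ab\le w_ia^2+b^2/w_i$ on the $i$-th term:
\begin{equation}\label{equ:key}
2\langle\bg_t-\nabla f(\bx_t),\bg_t\rangle
\le\sum_{i=1}^t2\|\bg_t\|\cdot C\rho^i\alpha_{t-i}\|G_{t-i}\|
\le\|\bg_t\|^2+\frac{C^2}{\eta}\sum_{i=1}^t\big(\rho^2(1+\eta)\big)^i\alpha_{t-i}^2\|G_{t-i}\|^2.
\end{equation}
By (\ref{equ:moments}) and (\ref{equ:lr}), the last sum has expectation at most $M^2D\alpha_t$. Hence
\begin{equation}\label{equ:align}
\E[\|\bg_t\|^2]\le2\,\E[\langle\nabla f(\bx_t),\bg_t\rangle]+\frac{C^2D}{\eta}M^2\alpha_t.
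\end{equation}
Since $\bx_{t+1}=\bx_t-\alpha_tG_t$ and $\bx_t$ is determined before iteration $t$, (\ref{equ:smooth}) and (\ref{equ:moments}) give
\begin{equation}\label{equ:descent}
\alpha_t\E[\langle\nabla f(\bx_t),\bg_t\rangle]\le\E[f(\bx_t)]-\E[f(\bx_{t+1})]+\frac C2M^2\alpha_t^2.
\end{equation}
Multiply (\ref{equ:align}) by $\alpha_t$, insert (\ref{equ:descent}), sum over $t=s,\dots,T$, and use $f(\bx_{T+1})\ge f(\bx^*)$.
\end{proof}

For comparison, the bound printed in \cite[Theorem 1]{shi}, multiplied by $\sum_{t=1}^T\alpha_t$, is
\begin{equation}\label{equ:printed}
\sum_{t=1}^T\alpha_t\E[\|\nabla f(\bv_t)\|^2]\le4\big(f(\bx_0)-f(\bx^*)\big)+2\Big(C+\frac{2C^2D}{\eta}\Big)M^2\sum_{t=1}^T\alpha_t^2.
\end{equation}
The telescoping sum in that proof starts at $t=1$, so it yields $\E[f(\bx_1)]$ where (\ref{equ:printed}) has $f(\bx_0)$. The case $s=1$ of Theorem \ref{theo:main} gives this version. The case $s=0$ gives the version that keeps $f(\bx_0)$ and starts the sums at $t=0$. In both, every constant is at least halved. The case $s=0$ also implies (\ref{equ:printed}) exactly as printed whenever $\alpha_0^2\le\sum_{t=1}^T\alpha_t^2$, because then $\sum_{t=0}^T\alpha_t^2\le2\sum_{t=1}^T\alpha_t^2$. Without some such restriction (\ref{equ:printed}) is false, as Section \ref{sec:index} shows.

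\begin{corollary}\label{cor:rate}
If $\alpha_t=\theta/\sqrt T$ for all $t\ge0$, where $\theta>0$ and $T\ge1$, then
\[
\frac1T\sum_{t=1}^T\E[\|\nabla f(\bv_t)\|^2]\le\frac{2\theta^{-1}(f(\bx_0)-f(\bx^*))+2\theta CM^2}{\sqrt T}+\frac{8C^2M^2(c_{max}^2-c_{max})\theta^2}{T}.
\]
\end{corollary}
\begin{proof}
Let $\alpha=\theta/\sqrt T$, and note that $1/(1-\rho)=(1+\rho)c_{max}\le2c_{max}$. If $\rho>0$, then (\ref{equ:lr}) holds with $\eta=1/\rho-1$ and $D=\alpha\rho/(1-\rho)$, and $D/\eta=\alpha\rho^2/(1-\rho)^2\le4\alpha(c_{max}^2-c_{max})$. If $\rho=0$, we may let $D/\eta\to0$. Apply (\ref{equ:main}) with $s=0$, drop the first term on the left, use $T+1\le2T$, and divide by $\alpha T$.
\end{proof}

Since $8(c^2-c)\le4(c^3-c)$ for $c\ge1$, this implies the rate in \cite[Corollary 2]{shi}. Stopping at the first inequality of (\ref{equ:key}) gives a further bound, which does not need (\ref{equ:lr}).

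\begin{corollary}\label{cor:any}
For arbitrary positive step sizes,
\[
\sum_{t=0}^T\alpha_t\E[\|\nabla f(\bv_t)\|^2]\le f(\bx_0)-f(\bx^*)+2c_{max}CM^2\sum_{t=0}^T\alpha_t^2.
\]
\end{corollary}
\begin{proof}
By (\ref{equ:moments}), $\|\bg_t\|\le M$ and $\E[\|G_t\|]\le M$. The first inequality of (\ref{equ:key}) thus gives
\[
\E[\|\bg_t\|^2]\le\E[\langle\nabla f(\bx_t),\bg_t\rangle]+CM^2\sum_{i=1}^t\rho^i\alpha_{t-i}.
\]
Multiply by $\alpha_t$, insert (\ref{equ:descent}) and sum over $t$. To finish, use $\sum_{t=i}^T\alpha_t\alpha_{t-i}\le\sum_{t=0}^T\alpha_t^2$ (Cauchy--Schwarz) and $\frac12+\sum_{i\ge1}\rho^i\le1/(1-\rho)\le2c_{max}$.
\end{proof}

So the conditions $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ alone drive the weighted average of $\E[\|\nabla f(\bv_t)\|^2]$ to zero. The price is that $c_{max}$ enters the leading term, as it does in the non-smooth convex bound of \cite{karimireddy}.

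\section{DISCUSSIONS}\label{sec:discussion}
\subsection{Comparison of Proofs}
Table \ref{table:proofs} lists the steps in which the proofs differ. All four use the contraction of the residual, the auxiliary sequence, inequality (\ref{equ:smooth}) and a telescoping sum.

\begin{table}[ht]
\centering
\caption{Steps and scope of four non-convex convergence proofs.}\label{table:proofs}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite{shi} & \cite{karimireddy} & \cite{zou} & This paper\\\hline\hline
Solves a recursion for & $\|\be_t\|^2$ & $\E[\|\be_t\|^2]$ & $\|\be_t\|^2$ & $\|\be_t\|$\\\hline
Needs a lemma on $\E[\|\be_t\|^2]$ & yes & yes & yes & no\\\hline
Steps that use Young's inequality & 2 & 2 & 2 & 1\\\hline
Passes through $\|\nabla f(\bx_t)\|^2$ & yes & no & no & no\\\hline
Allows variable step sizes & yes & no & yes & yes\\\hline
\end{tabular}
\end{table}

The proofs in \cite{karimireddy,zou} are already short, and the saving over them is the second-moment stage. Our remaining recursion is just the triangle inequality and has no free parameter. The proof also explains the form of (\ref{equ:lr}). We can afford to lose one copy of $\|\bg_t\|^2$ in (\ref{equ:key}), and we assign the share $w_i$ of it to the gradient computed $i$ iterations ago. The cost is proportional to $\sum_i\rho^{2i}\alpha_{t-i}^2/w_i$, and (\ref{equ:lr}) says precisely that this is at most $D\alpha_t/\eta$.

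\subsection{The Starting Index}\label{sec:index}
The following example plays no part in the proof. It shows that the index correction is forced at every compression ratio.

\begin{proposition}
Let $P=L=1$ and $1\le k^{(1)}\le d$. There is an instance that satisfies all hypotheses of Theorem \ref{theo:main} and violates (\ref{equ:printed}).
\end{proposition}
\begin{proof}
Let $\mathbf{e}$ be the first coordinate vector. Take $f(\bx)=1-\cos\langle\bx,\mathbf{e}\rangle$ and $G^1(\bx)=\nabla f(\bx)\pm\mathbf{e}$ with independent fair signs. Then $C=1$, $M^2=2$ and $f(\bx_0)=f(\bx^*)$. All gradients are multiples of $\mathbf{e}$, so $\TopK$ discards nothing.

Write $c=c_{max}$, and choose $\eta=1/c$, $\alpha_0=\pi/2$ and $\alpha_t=b/t$ for $t\ge1$, where $0<b\le1$. For $1\le i\le t$ we have $\alpha_{t-i}^2\le4/(t-i+1)\le4i/t$. Since $\sum_{i\ge1}i(1-c^{-2})^i\le c^4$, condition (\ref{equ:lr}) holds with $D=4c^4/b$. As $\sum_{t\ge1}\alpha_t^2\le2b^2$, the right side of (\ref{equ:printed}) is at most $8b^2+64c^5b$ for every $T$.

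Let $T$ be the least index with $\sum_{t=1}^T\alpha_t\ge\pi/8$. We have $\bv_1=\pm\frac\pi2\mathbf{e}$ and $\|\bv_{t+1}-\bv_t\|\le2\alpha_t$. For $1\le t\le T$ it follows that $\|\bv_t-\bv_1\|\le\pi/4$, and so $\|\nabla f(\bv_t)\|^2\ge1/2$. The left side of (\ref{equ:printed}) is therefore at least $\pi/16$, which exceeds the right side for small $b$.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}
We proved the convergence theorem of Shi et al.\ for LAGS-SGD, with its starting index corrected, without estimating the second moment of the residual. Once the contraction is summed over the layers, the argument adds only two steps to the standard analysis of SGD: an iterated triangle inequality and one weighted Young inequality. The same inequalities give the $O(1/\sqrt T)$ rate and a bound for arbitrary step sizes.

\end{document}
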